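# RECYCLING WITHIN-CLASS SCORE VARIATION: INFINITE-BATCH GRPO FROM POLYLOGARITHMICALLY MANY VERIFIER CALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score variation among equally rewarded responses dominates the variance of Group Relative Policy Optimization (GRPO), and existing guarantees for general verifiers pay polynomially for its trace. We show that this cost can be removed. For autoregressive softmax policies with linear logits, we construct a variant of GRPO that lets the noise accumulate in the weights and then spends it as randomness for sampling tokens. For every binary verifier, the trained sampler matches infinite-batch GRPO on any fixed evaluation, including one on unseen prompts. At a fixed training horizon and tolerance, with the Fisher operator norm normalized to one, the number of verifier calls is polylogarithmic in response length, vocabulary size, and parameter count. The proof represents every such policy as a fixed decoder applied to a Gaussian perturbation of its parameters. Changing the decoder is necessary. On a family with score trace $D$, the method raises accuracy from about $1/2$ to $0.9$ with $\operatorname{polylog} D$ calls. Any algorithm that keeps softmax decoding needs $\Omega(\sqrt D)$ calls, and estimating the direction of one gradient needs $\Omega(D)$.

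## 1 INTRODUCTION

A language model trained by policy gradients contains two kinds of randomness. Its weights carry the sampling error of past updates, and its decoder adds fresh noise whenever it draws a token. The first is normally treated as a cost, although the second is required. This paper shows that the first can replace part of the second.

Anonymous (2026) decomposes the covariance of the GRPO update (Shao et al., 2024) into success-count variation and score variation within reward classes. The latter accounts for median fractions of 97.8% and 82.4% in two audited models. Allocating rollouts according to this covariance gave no reliable accuracy gain. That study leaves open whether score geometry can be used in sampling to avoid the cost of within-class variation.

We prove that it can, in three steps. First, a softmax response can be sampled almost exactly from a Gaussian-corrupted copy of the parameters (Theorem 1). Second, in this representation a standardized group update is a Gaussian vector of known variance plus a remainder whose size does not depend on dimension. Third, the accumulated Gaussian part can be deducted from the decoder's noise budget, even though training depends on it. The resulting algorithm behaves like gradient ascent with accurate gradients, although it never obtains an accurate gradient estimate (Theorem 6). A lower bound shows that no change confined to training can achieve this (Theorem 9).

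**Relation to sample-complexity analyses.** Write $D$ for the score trace in the units of Section 3. The standard analysis finds an $\epsilon$-stationary policy with $O(D\epsilon^{-4})$ responses (Yuan et al., 2022). Variance reduction improves the exponent to three but retains polynomial dependence on score moments (Paczolay et al., 2026). Zhou et al. (2026) control GRPO through the mean squared error of its gradient, which contains the same trace. Mousavi-Hosseini & Erdogdu (2026) obtain logarithmic dependence on length for linear autoregressive policies, assuming a unique correct response and a margin. Our bound, $\widetilde O(\epsilon^{-8})$, has no factor of $D$ and requires nothing of the verifier. Its dependence on $\epsilon$ is worse, and its output uses a different decoder.

## 2 RELATED WORK AND SAMPLER DISTINCTIONS

**Gradient noise and allocation.** O'Brien et al. (2026) report median cosines of 0.02–0.20 between 16-rollout gradients and high-budget references. Bansal et al. (2026) relate prompt and rollout noise to critical batch size in a local quadratic model. Adaptive allocation (Nguyen et al., 2026) and resets (Samanta et al., 2026) change which responses are verified. Their trained policies still use softmax decoding, so Theorem 9 applies to them.

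**Parameter perturbations.** Our update uses the Gaussian score of parameter-exploring policy gradients (Sehnke et al., 2010) and evolution strategies (Salimans et al., 2017). Those methods optimize a smoothed version of the original policy. Our decoder is constructed so that smoothing returns the original policy.

**Using noise that is already present.** Stochastic-gradient samplers can deduct minibatch noise from injected noise (Ahn et al., 2012). Seita et al. (2017) complete approximately Gaussian minibatch noise to logistic noise in an acceptance test, which is the closest precedent for Lemma 2. Trading conditional variance for randomness in a mean is also the mechanism of stochastic localization (Eldan, 2013). Here the noise is shared by all tokens of a response, depends on an unknown verifier, and can have dimension far above the sample count.

**Probabilistic tools.** Lemma 3 is Gaussian data fission (Leiner et al., 2025), used adaptively as in Gaussian privacy composition (Smith & Thakurta, 2022). Lemma 4 follows directly from Talagrand (1996). Lemma 5 combines Gaussian rotation (Pisier, 1986) with an information bound of the kind used by Russo & Zou (2016).

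## 3 ESTIMATOR AND ASSUMPTIONS

Prompts $x$ are drawn from a distribution on a countable set. A response $y$ has $L$ tokens, each chosen from at most $V$ allowed values. Shorter responses are padded with forced tokens. The verifier $r(x,y)\in\{0,1\}$ is arbitrary. At the prefix $h_j=(x,y_{<j})$, the policy is

$$\pi_\theta(a\mid h_j)\propto\exp\{o(h_j,a)+\langle\theta,\phi(h_j,a)\rangle\},\qquad\theta\in\mathbb R^d.$$

The offsets $o$ and features $\phi$ are known and may depend on the whole prefix. This covers output-layer training and linearized networks. We choose units in which, for all $\theta,x,y,h,a$,

$$\|\phi(h,a)\|\le1,\qquad F_\theta(x,y):=\sum_{j=1}^L F_j\preceq I,\quad F_j=\operatorname{Cov}_{a\sim\pi_\theta(\cdot\mid h_j)}\phi(h_j,a).\tag{1}$$

Any bounded feature map satisfies (1) after rescaling. The trace $D=\sup\operatorname{tr}F_\theta(x,y)$ can still be of order $\min(d,L)$.

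The score $s=\nabla\log\pi_\theta(y\mid x)$ satisfies $\mathbb Es=0$ and $\mathbb Ess^\top=\mathbb EF_\theta\preceq I$. Its between-class covariance has rank at most one and is bounded by $I$. All but at most one unit of its trace is therefore within-class variation.

**Evaluations.** An evaluation consists of any prompt distribution and any function $r'(x,y)\in[0,1]$, both fixed before training. Write $\Phi(Q)$ for the expected value of $r'$ under a sampler $Q$. The identities $\nabla\Phi(\pi_\theta)=\mathbb E[(r'-\frac12)s]$ and $\nabla^2\Phi(\pi_\theta)=\mathbb E[r'ss^\top]-\mathbb E[r'F_\theta]$ give

$$\|\nabla\Phi(\pi_\theta)\|\le\tfrac12,\qquad\|\nabla^2\Phi(\pi_\theta)\|\le1.\tag{2}$$

**The mean update.** A mixed group of size $G\ge2$ has advantages $A_i=(r_i-\bar r)/\sqrt{\bar r(1-\bar r)}$, so $\sum_iA_i^2=G$. A unanimous group has $A_i=0$. For any i.i.d. pairs $(r_i,s_i)$ with $\mathbb Es_i=0$ and success probability $p$,

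$$\mathbb E\Big[\frac1G\sum_iA_is_i\Big]=\omega_G(p)\,\mathbb E[rs],\qquad\omega_G(p)=\mathbb E_{K\sim\operatorname{Bin}(G-2,p)}\frac{G-1}{\sqrt{(K+1)(G-1-K)}}.\tag{3}$$

This is the known finite-group mean (Davis & Recht, 2025; Bay & Yearick, 2026; Anonymous, 2026). To check it, let $\Delta$ be the difference of the class means. Given $k$ successes, the update has mean $\sqrt{k(G-k)}\,\Delta/G$, while $\mathbb E[rs]=p(1-p)\Delta$.

The Bernstein coefficients in (3) lie in $[1,\sqrt G]$, so $1\le\omega_G\le\sqrt G$ and $|\omega_G'|\le G^{3/2}$. Let $p_x(\theta)$ be the success probability at $x$. The mean GRPO update is the gradient of

$$J(\theta)=\mathbb E_x\int_0^{p_x(\theta)}\omega_G(p)\,dp,\qquad0\le J\le\sqrt G,\quad\|\nabla^2J\|\le G^{3/2}.\tag{4}$$

For $G=2$, $J$ is accuracy. *Infinite-batch GRPO* is the iteration $\bar\theta_{t+1}=\bar\theta_t+\eta\nabla J(\bar\theta_t)$ with $\bar\theta_0=\theta_0$.

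Matrix norms are operator norms, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Constants $c,C$ are absolute and $C_G$ depends only on $G$. The letter $Z$ denotes a standard Gaussian vector, and $P_vf(u)=\mathbb Ef(u+\sqrt vZ)$.

## 4 GAUSSIAN REPRESENTATION OF SOFTMAX POLICIES

Softmax decoding from noisy weights makes two errors. It smooths each token distribution, and it correlates tokens that share parameters. Both can be corrected without knowing the clean weights.

**Theorem 1 (Decoding from noisy parameters).** *Assume (1). For an integer $n\ge2$, put*

$$\gamma=\tfrac14\log(1+e^{-8}/2),\qquad\sigma^2=\frac{\gamma}{150n^3},\qquad\beta=(5LV+d)e^{-n}.$$

*There is a randomized decoder $\mathsf{Dec}(x,u)$, using neither $\theta$ nor the verifier, such that for every $\theta$ and $x$,*

$$\operatorname{TV}\big(\operatorname{Law}\mathsf{Dec}(x,\theta+\sigma Z),\ \pi_\theta(\cdot\mid x)\big)\le\beta.$$

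*It uses $\operatorname{poly}(d,L,V)$ real-arithmetic operations and scalar random draws.*

The next two lemmas correct the two errors in turn.

**Lemma 2 (Completing Gaussian noise to Gumbel noise).** *For $n\ge2$ and $\tau=1/(6n)$, there is an explicit probability density $\nu$ such that $\nu*\mathcal N(0,\tau^2)$ is within total variation $e^{-n}$ of the standard Gumbel law.*

The proof in Appendix A truncates the backward heat series and bounds its negative part.

**Lemma 3 (Gaussian splitting).** *Let $U\sim\mathcal N(\theta,\Pi^{-1})$ and $M^\top M\prec\Pi$. Without knowing $\theta$, one can generate independent vectors $Y\sim\mathcal N(M\theta,I)$ and $U'\sim\mathcal N(\theta,(\Pi-M^\top M)^{-1})$.*

*Proof.* Set

$$Y=MU+(I-M\Pi^{-1}M^\top)^{1/2}Z,\qquad U'=(\Pi-M^\top M)^{-1}(\Pi U-M^\top Y).$$

These vectors are jointly Gaussian with the stated means. We have $\operatorname{Cov}Y=I$ and $\operatorname{Cov}(\Pi U,Y)=M^\top$. Hence $\Pi U-M^\top Y$ is uncorrelated with $Y$ and has covariance $\Pi-M^\top M$. □

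Repeating the construction on $U'$ answers adaptively chosen measurements $M_j\theta$ with fresh standard Gaussian errors, as long as $\sum_jM_j^\top M_j\prec\Pi$.

*Proof of Theorem 1.* **Construction.** From the input $u$, form $u^\pm=u\pm\sigma Z'$ with a fresh standard Gaussian $Z'$. When $u=\theta+\sigma Z$, these are independent $\mathcal N(\theta,2\sigma^2I)$ vectors. Reserve $u^+$ for Lemma 3, with $\Pi=I/(2\sigma^2)$. At each prefix, abbreviate the offsets and features by $o_a,\phi_a$ and proceed as follows.

1. Draw independent $\rho_a\sim\nu$ and compute $c_a=o_a+\langle u^-,\phi_a\rangle+\rho_a$.
2. Let $S=\{a:c_a\ge\max_{a'}c_{a'}-4\}$, and let $\bar\phi$ be the average of $\phi_a$ over $S$.
3. Obtain $Y$ from Lemma 3, using the matrix with rows $(\phi_a-\bar\phi)^\top/\tau$ for $a\in S$.
4. Emit the token in $S$ that maximizes $o_a+\tau Y_a+\rho_a$.

If a measurement would exhaust the precision $\Pi$, finish the response by a fixed rule.

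**Coupling.** By Lemma 3, the output law is unchanged if the measurements at position $j$ are replaced by $\tau Y_a=\langle\theta,\phi_a-\bar\phi\rangle+\tau\epsilon_{ja}$ with independent standard normals $\epsilon_{ja}$, keeping the same stopping rule. Use Lemma 2 to couple each $\rho_{ja}+\tau\epsilon_{ja}$ to a Gumbel variable $\Gamma_{ja}$. Take these couplings independent across $(j,a)$ and independent of $u^-$.

Define $y^*$ by maximizing the perturbed logit $o_a+\langle\theta,\phi_a\rangle+\Gamma_{ja}$ at each of its own prefixes. By the Gumbel-max identity, $y^*\sim\pi_\theta(\cdot\mid x)$. It is also independent of $u^-$. Gaussian tails and a union bound show that, outside an event of probability $5LVe^{-n}$, all positions and tokens along $y^*$ satisfy

$$\rho_{ja}+\tau\epsilon_{ja}=\Gamma_{ja},\qquad|\tau\epsilon_{ja}|\le1,\qquad|\langle u^--\theta,\phi_a\rangle|\le1.\tag{5}$$

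Let $S_j^*$ contain the tokens whose perturbed logit is within 8 of the maximum, and put

$$X_j=\sum_{a\in S_j^*}(\phi_a-\phi_{y_j^*})(\phi_a-\phi_{y_j^*})^\top.$$

Suppose that (5) holds and the decoder has followed $y^*$ up to position $j$. Each $c_a$ is within 2 of the perturbed logit, so $y_j^*\in S\subseteq S_j^*$. The quantities in step 4 are the perturbed logits minus a common constant. The decoder therefore emits $y_j^*$ unless its precision runs out. Centering minimizes a sum of outer products, so $M_j^\top M_j\preceq X_j/\tau^2$.

**Precision used.** Fix a prefix of $y^*$ with token probabilities $\pi_a$. The variables $E_a=e^{-\Gamma_{ja}}/\pi_a$ are independent exponentials with rates $\pi_a$. Their minimum $E$ is standard exponential and independent of the winner $y_j^*$. Given both, memorylessness makes the events $\{a\in S_j^*\}=\{E_a\le e^8E\}$ independent for $a\ne y_j^*$, with probabilities at most $e^8\pi_aE$.

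Let $k=|S_j^*|-1$. The choice of $\gamma$ gives $(e^{4\gamma}-1)e^8=1/2$ and $\gamma e^8\le1/8$. Since $\mathbb E[Ee^{E/2}]=4$, for $a\ne y_j^*$ we have

$$\gamma\,\mathbb E\big[e^{4\gamma k}\mathbf 1\{a\in S_j^*\}\mid y_j^*\big]\le\gamma e^8e^{4\gamma}\pi_a\,\mathbb E[Ee^{E/2}]\le\pi_a.$$

Also $\|X_j\|\le4k$, so $e^{\gamma X_j}-I\preceq\gamma e^{4\gamma k}X_j$. Conditional on the past, it follows that

$$\log\mathbb Ee^{\gamma X_j}\preceq\mathbb Ee^{\gamma X_j}-I\preceq\sum_{a,a'}\pi_a\pi_{a'}(\phi_a-\phi_{a'})(\phi_a-\phi_{a'})^\top=2F_j.$$

For a fixed symmetric $A$ and random symmetric $X$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}e^{A+\log\mathbb Ee^X}$ (Tropp, 2012, Corollary 3.3). Thus $\operatorname{tr}\exp\sum_{i\le j}(\gamma X_i-2F_i)$ is a supermartingale starting at $d$. By (1) and Markov's inequality,

$$\Pr\Big(\Big\|\sum_jX_j\Big\|>(n+2)/\gamma\Big)\le de^{-n}.$$

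Outside this event, and under (5), the precision requested is at most $72n^3/\gamma$. The available precision is $75n^3/\gamma$. The decoder therefore returns $y^*$ with probability at least $1-\beta$. □

## 5 WITHIN-CLASS ANALYSIS OF LATENT SCORES

Theorem 1 allows us to treat the decoder input $\theta+\sigma Z$ as the sampled action. Its score $Z/\sigma$ has a larger trace than the token score. Its advantage is that its within-class variation is almost independent of the verifier.

**Lemma 4 (Within-class Gaussian decomposition).** *Let $Z\sim\mathcal N(0,I_d)$ and $r\in\{0,1\}$ have any joint law. On an extended probability space, $Z=Z^\circ+e$, where $Z^\circ\sim\mathcal N(0,I_d)$ is independent of $r$ and $\mathbb E\|e\|^2\le2\log2$.*

*Proof.* Given a reward class of probability $q>0$, the law $\mu$ of $Z$ has density at most $1/q$ relative to the standard Gaussian. Talagrand's (1996) inequality states that $W_2^2(\mu,\mathcal N(0,I))\le2\operatorname{KL}(\mu\,\|\,\mathcal N(0,I))$, which is at most $2\log(1/q)$ here. Take an optimal coupling in each class. The average cost is at most twice the entropy of $r$. □

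We will write the trained weights as $\theta+W$ with $W$ exactly Gaussian. If $\theta$ were independent of $W$, reducing the decoder noise by the variance of $W$ would restore the correct input law. Training makes them dependent. The next lemma permits arbitrary dependence.

**Lemma 5 (Noise substitution at a dependent parameter).** *Let $f:\mathbb R^d\to[0,1]$ be a fixed measurable function, and let $W\sim\mathcal N(0,vI)$ with $v\le\sigma^2/4$. Let $\theta$ be any random vector with $\|\theta-\theta_0\|_{L^2}\le R$ for a deterministic $\theta_0$. Then*

$$\begin{aligned}&\|P_{\sigma^2-v}f(\theta+W)-P_{\sigma^2}f(\theta)\|_{L^2}\\&\quad+\sigma\|\nabla P_{\sigma^2-v}f(\theta+W)-\nabla P_{\sigma^2}f(\theta)\|_{L^2}\le C\frac{\sqrt v}{\sigma}\Big(1+\frac R\sigma\Big).\end{aligned}$$

*Proof.* Translate and rescale so that $\theta_0=0$ and $\sigma^2=3$. Put $h=P_1f$, so $\|\nabla h\|\le1$, and write $W=\sqrt v\,\xi$. Take independent standard Gaussians $Z,Z'$, also independent of $(\theta,\xi)$. For $0\le\alpha\le\alpha_0=\arcsin\sqrt v$, define

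$$Z_\alpha=\xi\sin\alpha+Z\cos\alpha,\qquad\dot Z_\alpha=\xi\cos\alpha-Z\sin\alpha,\qquad Y_\alpha=\theta+Z'+Z_\alpha.$$

The derivative of $h(Y_\alpha)$ in $\alpha$ is $\Xi_\alpha=\langle\nabla h(Y_\alpha),\dot Z_\alpha\rangle$.

Compare the law of $(\xi,Z,\theta+Z')$ with the reference law of $(\xi,Z,Z')$. Conditioning on $(\theta,\xi,Z)$ and applying data processing bounds their relative entropy by $R^2/2$. Under the reference law, $\dot Z_\alpha$ is a standard Gaussian independent of the argument of $\nabla h$. The reference expectation of $\exp(\Xi_\alpha^2/4)$ is therefore at most $\sqrt2$. The variational inequality for relative entropy gives

$$\mathbb E\,\Xi_\alpha^2\le4\big(R^2/2+\log\sqrt2\big)\le2R^2+2.$$

Integrating in $\alpha$, the difference $\Omega=h(Y_{\alpha_0})-h(Y_0)$ satisfies $\|\Omega\|_{L^2}\le\alpha_0\sqrt{2R^2+2}$.

The first difference in the lemma equals $\mathbb E[\Omega\mid\theta,\xi]$. By Gaussian integration by parts, the gradient difference equals $\mathbb E[Z'\Omega\mid\theta,\xi]$. Each has squared norm at most $\mathbb E[\Omega^2\mid\theta,\xi]$. For the gradient this is Bessel's inequality, because the coordinates of $Z'$ are conditionally orthonormal. Finally, $\alpha_0\le\pi\sqrt v/2$. □

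## 6 TRAINING WITH RECYCLED VARIATION

### 6.1 The algorithm

*Recycled GRPO* stores weights $\vartheta_t$ and a scalar $v_t$, starting from $\vartheta_0=\theta_0$ and $v_0=0$. With $\sigma_t^2=\sigma^2-v_t$, its sampler is

$$Q_t(\cdot\mid x)=\operatorname{Law}\mathsf{Dec}(x,\vartheta_t+\sigma_tZ).$$

Each update draws $B$ prompts. For each prompt it samples $G$ responses with independent latent vectors $Z_1,\dots,Z_G$, verifies them, and forms

$$\hat g=\frac1{G\sigma_t}\sum_{i=1}^GA_iZ_i.$$

A unanimous group instead contributes $Z_0/(\sigma_t\sqrt G)$ for a fresh $Z_0$, which keeps the variance schedule deterministic. The update is

$$\vartheta_{t+1}=\vartheta_t+\frac\eta B\sum_{b=1}^B\hat g_b,\qquad v_{t+1}=v_t+\frac{\eta^2}{BG\sigma_t^2}.\tag{6}$$

A run of $T$ updates makes $N=GBT$ verifier calls and has horizon $H=\eta T$. The trained sampler makes no verifier calls.

### 6.2 Equivalence to accurate gradient ascent

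**Theorem 6 (Removal of within-class variation).** *Assume (1), $\eta\le G^{-3/2}$, $H\ge1$, and $0<\delta\le H^{-1/2}$. Choose*

$$n=\Big\lceil C_G\log\frac{2dLV}{\delta}\Big\rceil,\qquad N\ge C_G\,n^{12}\,\frac{T+H^3}{\delta^2}.$$

*For every verifier and prompt distribution, recycled GRPO can be coupled with parameters $\theta_0,\dots,\theta_T$ such that*

$$\theta_{t+1}=\theta_t+\eta\big(\nabla J(\theta_t)+\varepsilon_t\big),\qquad\|\varepsilon_t\|_{L^2}\le\delta,\tag{7}$$

*and, for every evaluation $\Phi$ and every $t\le T$,*

$$\|\Phi(Q_t)-\Phi(\pi_{\theta_t})\|_{L^2}\le\delta.\tag{8}$$

Averaging ordinary GRPO updates can require order $D/\delta^2$ responses per step to achieve (7). The parameters $\theta_t$ exist only in the analysis, and the algorithm cannot in general recover them.

*Proof.* **Variance schedule.** While $v_t\le\sigma^2/4$, each increment in (6) is at most $4\eta^2/(3BG\sigma^2)$. Since $n^{12}$ is a constant multiple of $\sigma^{-8}$, induction gives

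$$v_t\le\frac{2H^2}{N\sigma^2}\le\frac{\sigma^2}4\qquad(t\le T).\tag{9}$$

**Separating the Gaussian part.** Condition on the past and on the prompts of update $t$. Apply Lemma 4 independently to every pair $(Z_i,r_i)$. The couplings can be chosen measurably in the conditioning variables (Villani, 2009, Corollary 5.22). A mixed group then has

$$\hat g=\frac{\xi}{\sigma_t\sqrt G}+\zeta,\qquad\xi=\frac1{\sqrt G}\sum_iA_iZ_i^\circ,\qquad\zeta=\frac1{G\sigma_t}\sum_iA_ie_i.$$

For a unanimous group, put $\xi=Z_0$ and $\zeta=0$.

Standardization gives $\sum_iA_i^2=G$ in a mixed group. Conditional on all rewards, the vectors $\xi_1,\dots,\xi_B$ are therefore independent standard Gaussians. In particular, they are independent of the past. Cauchy–Schwarz gives $\mathbb E\|\zeta\|^2\le2\log2/\sigma_t^2\le2/\sigma^2$. Define

$$\theta_{t+1}=\theta_t+\frac\eta B\sum_b\zeta_b,\qquad W_t=\vartheta_t-\theta_t.$$

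By (6), $W_t\sim\mathcal N(0,v_tI)$ exactly. Define $\varepsilon_t$ by the equality in (7), and put

$$R_t=\|\theta_t-\theta_0\|_{L^2},\qquad\delta_t=\frac{\sqrt{v_t}}\sigma\Big(1+\frac{R_t}\sigma\Big)+\sqrt\beta.$$

**Evaluations.** Given $\Phi$, let $f(u)=\mathbb E\,r'(x,\mathsf{Dec}(x,u))$. Then $\Phi(Q_t)=P_{\sigma_t^2}f(\theta_t+W_t)$.

By Theorem 1, the function $k(\theta)=P_{\sigma^2}f(\theta)-\Phi(\pi_\theta)$ is bounded in absolute value by $\beta$. The Hessian of $P_{\sigma^2}f$ is $\sigma^{-2}\mathbb E[f(\theta+\sigma Z)(ZZ^\top-I)]$, so (2) gives $\|\nabla^2k\|\le2/\sigma^2$. A central difference with step $\sigma\sqrt\beta$ then gives $\|\nabla k\|\le2\sqrt\beta/\sigma$. Combining these bounds with Lemma 5 yields

$$\|\Phi(Q_t)-\Phi(\pi_{\theta_t})\|_{L^2}+\sigma\|\nabla P_{\sigma_t^2}f(\vartheta_t)-\nabla\Phi(\pi_{\theta_t})\|_{L^2}\le C\delta_t.\tag{10}$$

**Update error.** Let $f_x$ be the function $f$ for the single prompt $x$ and the training verifier, and put $q_x=P_{\sigma_t^2}f_x$. We have $\mathbb E[rZ/\sigma_t]=\nabla q_x(\vartheta_t)$. Since $\xi$ has conditional mean zero, (3) gives

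$$\mathbb E[\zeta\mid\text{past}]=\mathbb E_x\big[\omega_G(q_x(\vartheta_t))\nabla q_x(\vartheta_t)\big].$$

The integrand differs from $\omega_G(p_x(\theta_t))\nabla p_x(\theta_t)$ by at most

$$\sqrt G\,\|\nabla q_x(\vartheta_t)-\nabla p_x(\theta_t)\|+G^{3/2}|q_x(\vartheta_t)-p_x(\theta_t)|.$$

Apply (10) for each $x$, and then Minkowski's inequality. The $B$ remainders are conditionally independent, so their average has mean squared fluctuation at most $2/(B\sigma^2)$. Hence

$$\|\varepsilon_t\|_{L^2}\le\frac{C_G}\sigma\Big(\sqrt{T/N}+\delta_t\Big).\tag{11}$$

**Induction.** The smoothness bound in (4) and the condition on $\eta$ imply

$$J(\theta_{j+1})\ge J(\theta_j)+\tfrac\eta2\|\nabla J(\theta_j)\|^2-\tfrac\eta2\|\varepsilon_j\|^2.\tag{12}$$

Suppose $\|\varepsilon_j\|_{L^2}\le\delta$ for all $j<t$. Summing (12) and using $H\delta^2\le1$ gives

$$\eta\sum_{j<t}\mathbb E\|\nabla J(\theta_j)\|^2\le2\sqrt G+1.\tag{13}$$

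Cauchy–Schwarz now gives $R_t^2\le2H(2\sqrt G+2)$. By (9),

$$\delta_t\le C_GH^{3/2}\sigma^{-3}N^{-1/2}+\sqrt\beta.$$

The right sides of (10) and (11) are thus at most

$$C_G\Big(\sigma^{-4}\sqrt{(T+H^3)/N}+\sigma^{-1}\sqrt\beta\Big).$$

The choices of $N$ and $n$ make this at most $\delta$. This closes the induction and proves (7) and (8). □

**Corollary 7 (Infinite-batch performance).** *Assume (1), $\eta\le G^{-3/2}$, and $H\ge1$. Let $\Psi(\theta)=\theta+\eta\nabla J(\theta)$, and let $\Lambda$ bound the Lipschitz constants of $\Psi^0,\dots,\Psi^T$. One may always take $\Lambda=\exp(G^{3/2}H)$. For $0<\epsilon<1$,*

$$N=O_G\Big(\frac{\Lambda^2H^2(T+H^3)}{\epsilon^2}\log^{12}\frac{2dLV\Lambda H}{\epsilon}\Big)$$

*verifier calls suffice for $\|\Phi(Q_t)-\Phi(\pi_{\bar\theta_t})\|_{L^2}\le\epsilon$, for every evaluation and every $t\le T$. In particular, at every prompt $x$,*

$$\operatorname{TV}\big(\mathbb EQ_T(\cdot\mid x),\ \pi_{\bar\theta_T}(\cdot\mid x)\big)\le\epsilon.$$

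*Proof.* Take $\delta=\epsilon/(2\Lambda H)$. The identity

$$\theta_t-\bar\theta_t=\sum_{j<t}\big[\Psi^{t-j-1}(\theta_{j+1})-\Psi^{t-j-1}(\Psi(\theta_j))\big]$$

gives $\|\theta_t-\bar\theta_t\|_{L^2}\le\Lambda H\delta$. Apply (2) and (8). For the last assertion, use indicators of response sets at $x$ as evaluations. □

The sensitivity $\Lambda$ is needed only to follow one specified trajectory. Optimization guarantees do not require it.

**Corollary 8 (Stationarity without a trace factor).** *Assume (1) and $0<\epsilon<1$. With $O_G(\epsilon^{-8}\log^{12}(2dLV/\epsilon))$ verifier calls, a uniformly chosen $t<T$ satisfies $\mathbb E\|\nabla J(\theta_t)\|^2\le\epsilon^2$, and $\|\Phi(Q_t)-\Phi(\pi_{\theta_t})\|_{L^2}\le\epsilon$ for every evaluation.*

*Proof.* Take $\eta=G^{-3/2}$, $T=\lceil4\sqrt G/(\eta\epsilon^2)\rceil$, and $\delta=H^{-1/2}$. Apply (13) and (8). □

Assumptions on the original softmax objective therefore transfer to the new sampler. For example, suppose $G=2$ and $\|\nabla J\|+\epsilon'\ge\lambda(J^*-J)$ everywhere, where $J^*=\sup J$ and $\lambda>0$. Then $Q_t$ has expected accuracy at least $J^*-(\epsilon+\epsilon')/\lambda-\epsilon$.

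**Policies with internal Gaussian noise.** Suppose a policy accesses $\theta$ only through adaptively chosen measurements $M_j\theta+Z_j$, with $\sum_jM_j^\top M_j\preceq I$. This includes suitably scaled deep networks with bounded layer inputs and Gaussian noise after every trainable linear map. Lemma 3 represents such a policy exactly for every $\sigma<1$, and letting $\sigma\uparrow1$ gives (2). The proof of Theorem 6 uses only the representation and (2). For these policies the theorem and both corollaries hold with all layers trainable and without logarithmic factors.

## 7 SAMPLING ALLOCATION AND THE SOFTMAX DECODER

We now allow an algorithm to know the policy family, compute without limit, and verify arbitrary prompt–response pairs adaptively. This includes covariance-informed allocation, branching, learned critics, and every optimizer. Only verifier calls are counted.

**Theorem 9 (Necessity of changing the decoder).** *For every sufficiently large integer $D$, there is a binary-token policy satisfying (1), with $d=D$, $L=2D$, and score trace $D$, together with a distribution over deterministic verifiers. Its accuracy $J$ has $\mathbb EJ(0)=1/2$, and the following hold.*

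*(a) Every algorithm that makes at most $N$ calls and returns a softmax policy $\pi_{\hat\theta}$ has*

$$\mathbb EJ(\hat\theta)\le\frac12+\frac{C(N+1)}{\sqrt D}.$$

*(b) Every unit vector $u$ computed from at most $N$ calls has $\mathbb E\langle u,\nabla J(0)\rangle^2\le C(N+1)/D$, although $\|\nabla J(0)\|\ge c$ with probability $1-O(1/D)$.*

*(c) Recycled GRPO with $G=2$, started at zero, reaches expected accuracy at least $0.9$ with $O(\log^{12}D)$ calls.*

The proof is in Appendix B. In the construction, each parameter controls two tokens. The verifier rewards a hidden direction and penalizes agreement within each pair. Under softmax decoding, an error in the parameter pushes both tokens the same way, and the penalties accumulate over the $D$ pairs. The decoder of Theorem 1 removes this induced correlation. Temperature tuning only rescales $\theta$ in this family, so part (a) covers it.

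## 8 LIMITATIONS AND CONCLUSION

The results concern verifier calls. The decoder maintains a precision matrix and is more expensive than softmax decoding. Our constants and logarithmic powers are too large to predict a practical gain. The exponent eight is not claimed to be optimal, and earlier bounds are better when $D$ is small relative to a power of $1/\epsilon$.

Normalization (1) absorbs the largest Fisher eigenvalue. In the original units that eigenvalue can grow with response length, which lengthens the horizon $H$. The theorem removes the additional factor from the trace. Deterministic nonlinear logits, Adam, clipping, and KL penalties are not covered.

Evaluations must be fixed independently of training. Given the trained weights, $Q_T$ can be far from $\pi_{\bar\theta_T}$ in total variation, and a test built from those weights may detect this. Theorem 9 also shows that the sampler cannot always be distilled into the original family without more verifier calls.

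Within this model, within-class variation makes gradients expensive to estimate and makes softmax weights expensive to improve. It need not make the behavior of the trained policy expensive to obtain. Using score geometry in the decoder gives an exponential saving that no rollout allocation can provide.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. All proofs appear in the text or appendices, and the external inequalities are stated where they are used.

## AI USE STATEMENT

An AI model developed the results and wrote the manuscript. The proofs have not been machine-checked.

## A PROOF OF THE GUMBEL COMPLETION LEMMA

*Proof.* Let $g(z)=\exp(-z-e^{-z})$ be the Gumbel density, and write $s=e^{-z}$. Under $g$, the variable $s$ is standard exponential. Differentiation gives $g^{(k)}=g\,p_k(s)$, where $p_0=1$ and $p_{k+1}=(s-1)p_k-sp_k'$. Induction on the polynomials with absolute coefficients gives

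$$|p_k(s)|\le\prod_{j=1}^k(s+j)\le(s+k)^k.$$

Since $\|s\|_{L^{2n}}\le2n$, it follows that $\|g^{(2n)}\|_1\le(4n)^{2n}$.

Define

$$q_v=\sum_{k=0}^{n-1}\frac{(-v/2)^k}{k!}g^{(2k)},$$

which has integral one. The heat equation makes the derivative of $P_vq_v$ telescope:

$$\frac d{dv}P_vq_v=\frac{(-v/2)^{n-1}}{2(n-1)!}P_vg^{(2n)}.$$

Put $q=q_{\tau^2}$. Integration and $n!\ge(n/e)^n$ give

$$\|P_{\tau^2}q-g\|_1\le\frac{(\tau^2/2)^n}{n!}(4n)^{2n}\le(8en\tau^2)^n\le e^{-n}.$$

It remains to remove the negative part of $q$. With $\varrho=(s+2n)/(6n)$,

$$|q/g-1|\le\sum_{k=1}^{n-1}\frac{(\varrho^2/2)^k}{k!}.$$

For $s\le4n$, this is at most $e^{1/2}-1<1$, so $q\ge0$. For $s>4n$, it is at most $\varrho^{2n}\le e^{(s-4n)/3}$. Hence

$$\int q_-\le\int_{4n}^\infty e^{(s-4n)/3}e^{-s}\,ds=\tfrac32e^{-4n}.$$

Take $\nu=q_+/\int q_+$. Then $\|\nu-q\|_1\le3e^{-4n}\le e^{-n}$, so $\|P_{\tau^2}\nu-g\|_1\le2e^{-n}$. Total variation is half this norm. □

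## B PROOF OF THE DECODER SEPARATION

### B.1 Construction

A response consists of tokens $y_1,y_1',\dots,y_D,y_D'\in\{\pm1\}$. At either position of pair $i$, the value $a$ has logit $a\theta_i/\sqrt2$. The tokens are independent with means $m_i=\tanh(\theta_i/\sqrt2)$, and $F_\theta=\operatorname{diag}(1-m_i^2)$. Thus (1) holds. There are $2D^3$ equally likely prompts, all with this policy.

Let $\ell(z)=1/(1+e^{-z})$. Draw $w\sim\mathcal N(0,I_D)$ and put

$$X(y)=\sum_i\chi_i,\qquad\chi_i=\frac{y_i(w_i-y_i')}{\sqrt D},\qquad|\chi_i|\le\kappa_i:=\frac{1+|w_i|}{\sqrt D}.$$

Draw $r(x,y)\sim\operatorname{Bernoulli}(\ell(X(y)))$ independently for all $(x,y)$, and freeze these values. Define

$$\tilde J(\theta)=\mathbb E_\theta\ell(X),\qquad\mu(\theta)=\mathbb E_\theta X=\frac{\langle w,m\rangle-\|m\|^2}{\sqrt D}.$$

Flipping all unprimed tokens negates $X$, so $\tilde J(0)=1/2$ and $\mathbb EJ(0)=1/2$.

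Let $\mathcal E$ be the event that $\|w\|^2\ge D/2$, that $\sum_iw_i^4\le4D$, and that $|\mathbb E_xr(x,y)-\ell(X(y))|\le1/D$ for all $y$. Hoeffding's inequality bounds the failure probability of the last condition by $2\cdot4^De^{-4D}$. Chebyshev's inequality handles the other two, so $\Pr(\mathcal E)=1-O(1/D)$.

On $\mathcal E$, the bound $\mathbb Ess^\top\preceq I$ and Cauchy–Schwarz give, for every $\theta$,

$$|J-\tilde J|\le\frac1D,\quad\|\nabla J-\nabla\tilde J\|\le\frac1D,\quad\sum_i\kappa_i^4\le\frac{40}D,\quad\sum_i\kappa_i^2\le7,\quad\sum_i\kappa_i^3\le\frac C{\sqrt D}.\tag{14}$$

We also need the gradient. The score coordinate $s_i$ has mean zero and variance at most one, and it is independent of $X-\chi_i$. Moreover, $\mathbb E[\chi_is_i]=\partial_i\mu$ has absolute value at most $\kappa_i$. Expanding $\ell$ around $X-\chi_i$ gives

$$\partial_i\tilde J=\mathbb E[\ell(X)s_i]=\mathbb E[\ell'(X-\chi_i)]\,\partial_i\mu+O(\kappa_i^2)=\mathbb E[\ell'(X)]\,\partial_i\mu+O(\kappa_i^2).$$

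Hence, on $\mathcal E$,

$$\big\|\nabla J-\mathbb E_\theta[\ell'(X)]\nabla\mu\big\|\le\frac C{\sqrt D},\qquad\partial_i\mu=\frac{(1-m_i^2)(w_i-2m_i)}{\sqrt{2D}}.\tag{15}$$

### B.2 Information in verifier calls

Every unit vector $u$ computed from at most $N$ calls satisfies

$$\mathbb E\langle u,w\rangle^2\le2+N/4.\tag{16}$$

The argument is a form of the van Trees inequality (Gill & Levit, 1995). Fix the algorithm's random seed and omit repeated queries. Given $w$, the gradient in $w$ of the transcript's log likelihood is

$$\mathcal S=\sum_k\big(r_k-\ell(X(y^{(k)}))\big)\nabla_wX(y^{(k)}).$$

The summands are martingale differences and $\|\nabla_wX\|=1$, so $\mathbb E\|\mathcal S\|^2\le N/4$. Apply Gaussian integration by parts to each of the finitely many transcripts, and sum. This gives

$$\mathbb E\langle u,w\rangle^2=1+\mathbb E[\langle u,w\rangle\langle u,\mathcal S\rangle]\le1+\tfrac12\mathbb E\langle u,w\rangle^2+N/8,$$

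which proves (16).

### B.3 The three bounds

**Part (a).** Let $u=m/\|m\|$ at $\hat\theta$, or any fixed unit vector if $m=0$. Maximizing over $\|m\|$ gives $\mu(\hat\theta)\le\langle u,w\rangle^2/(4\sqrt D)$.

Replace the $\chi_i$ one at a time by Gaussians with the same mean and variance. Since $\ell'''$ is bounded, Taylor expansion shows that $\tilde J$ changes by at most $C\sum_i\kappa_i^3$. The mean of $\ell$ at a centered Gaussian is $1/2$, and $0\le\ell'\le1/4$. Thus, on $\mathcal E$,

$$J(\hat\theta)\le\frac12+\frac{\langle u,w\rangle^2}{16\sqrt D}+\frac C{\sqrt D}.$$

Take expectations and use (16) and $\Pr(\mathcal E^c)=O(1/D)$.

**A gradient lower bound.** There is an absolute $c_1\in(0,1)$ with the following property. For each fixed $H$ and all sufficiently large $D$, on $\mathcal E$,

$$\|\theta\|\le H\ \text{ and }\ 0.4\le J(\theta)\le0.95\quad\Longrightarrow\quad\|\nabla J(\theta)\|\ge c_1.\tag{17}$$

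Indeed, $\operatorname{Var}_\theta X\le7$ by (14). Chebyshev's inequality and the bounds on $J$ force $|\mu|\le C$. A second application gives $\mathbb E_\theta\ell'(X)\ge c$. Since $\|m\|\le H$ and $\|w\|_\infty\le(4D)^{1/4}$,

$$\sqrt{2D}\,\|\nabla\mu\|\ge\sqrt{D/2}-(4D)^{1/4}H^2-2H.$$

So $\|\nabla\mu\|\ge1/4$ for large $D$, and (15) proves (17).

**Part (b).** At zero, $\nabla\mu=w/\sqrt{2D}$. Equations (15) and (16) bound the contribution of $\mathcal E$ by $C(N+1)/D$. By (2), its complement contributes $O(1/D)$. The lower bound on the gradient norm follows from (17).

**Part (c).** Take $G=2$, $\eta=2^{-3/2}$, and the least $T$ with $H=\eta T\ge2/c_1^2$. By (2), the infinite-batch iterates satisfy $\|\bar\theta_t\|\le H$. By (12) with zero error, their accuracy is nondecreasing. On $\mathcal E$ it starts at $1/2-1/D$ or above, and by (17) it rises by at least $\eta c_1^2/2$ per step while it is at most $0.95$. Hence $J(\bar\theta_T)>0.95$.

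Here $T$, $H$, and $\Lambda$ are absolute constants. Corollary 7 with $\epsilon=0.01$ gives expected accuracy at least $0.94$ for each verifier in $\mathcal E$, using $O(\log^{12}D)$ calls. Averaging over verifiers gives at least $0.9$ for large $D$. □
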